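\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts,amsthm}
\usepackage[ruled,vlined]{algorithm2e}

\newcommand{\Ex}{\mathrm{E}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cH}{\mathcal{H}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{problem}{Problem}
\newtheorem{fact}{Fact}

\SetKwInOut{Input}{Input}
\SetKwInOut{Output}{Output}

\begin{document}

\title{Robust Densest Subgraph Discovery\\ with a List of Candidates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Suppose that each edge weight of an $n$-vertex graph is known only up to a factor $\kappa$.
Miyauchi and Takeda showed that one vertex subset can attain a $1/\kappa$ fraction of the maximum density under all possible weights, and that this order is optimal for one subset.
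We study how far the guarantee improves if we may prepare a \emph{list} of subsets and use the best one once the weights are revealed.
For general graphs, $\kappa\geq 8$, and $2\leq z\leq\min\{\kappa/\ln\kappa,\sqrt n\}$, the worst-case list size needed for ratio $1/z$ is $\exp(\Theta(n\ln z/z^2))$.
For fixed $\kappa\geq4$, any constant-factor improvement over $1/\kappa$ needs $2^{\Omega(n)}$ subsets.
We then consider regular instances, in which all vertices have the same weighted degree under the lower weight bounds.
Here there is a threshold at $\kappa=\exp((\ln n)^{1/2+o(1)})$.
If $\ln\kappa=o(\sqrt{\ln n/\ln\ln n})$, the best worst-case ratio of polynomial-size lists is still $(1+o(1))/\kappa$.
If $\ln\kappa=\omega(\sqrt{\ln n})$ and $\kappa\leq n$, a list computable in polynomial time has ratio $\omega(1/\kappa)$.
For large fixed $\kappa$, the worst-case list size needed to double the guarantee on regular instances is $\exp(n^{1/(\ln\kappa)^{\Theta(1)}})$.
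None of our lower bounds relies on a complexity assumption.
\end{abstract}

\section{Introduction}\label{sec:introduction}
Finding a dense part of a graph is a basic task in the analysis of biological, social, and Web networks~\cite{Lanciano+23}.
Its standard formulation is the \emph{densest subgraph problem}.
Let $G=(V,E)$ be an undirected graph on $n$ vertices with nonnegative edge weights $w=(w_e)_{e\in E}$.
For nonempty $S\subseteq V$, write $E(S)$ for the set of edges inside $S$, and call $f_w(S)=\sum_{e\in E(S)}w_e/|S|$ the \emph{density} of $S$.
The task is to find a subset attaining $\rho(w)=\max_S f_w(S)$, which can be done in polynomial time~\cite{Charikar00,Goldberg84}.

Edge weights often come from inexact measurements.
Miyauchi and Takeda~\cite{MT18} therefore assumed that we know only an \emph{edge-weight space} $W=\times_{e\in E}[l_e,r_e]$, and evaluated a subset $S$ by its \emph{robust ratio} $\min_{w\in W}f_w(S)/\rho(w)$.
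Say that an instance has \emph{spread at most $\kappa$} if $0<l_e\leq r_e\leq\kappa l_e$ for every edge.
They proved that a densest subgraph for the lower bounds $l=(l_e)_{e\in E}$ has robust ratio at least $1/\kappa$, and gave instances on which every subset has robust ratio $O(1/\kappa)$.

However, this negative result depends on the requirement to name only one subset.
The hard instances satisfy $|E(S)|\leq c|S|$ for all $S$ and a constant $c$, so the heaviest edge alone has density at least $\rho(w)/(2c)$.
A list of $O(n)$ candidates, one for each edge, thus achieves a constant ratio on all of them.
This leaves open whether the barrier $1/\kappa$ disappears as soon as we may prepare a moderately long list.

\subsection{Our Contribution}
We define the robust ratio of a list $\cL$ of vertex subsets as $\min_{w\in W}\max_{S\in\cL}f_w(S)/\rho(w)$, and we study its trade-off with $|\cL|$.
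A deterministic algorithm that receives $b$ bits about the true weights has at most $2^b$ possible outputs.
Hence our lower bounds on $\log_2|\cL|$ also bound the information that such an algorithm needs, however it is obtained.

We first treat general graphs.
For $\kappa\geq8$ and $2\leq z\leq\min\{\kappa/\ln\kappa,\sqrt n\}$, the worst-case list size needed for ratio $1/z$ is $\exp(\Theta(n\ln z/z^2))$.
For fixed $\kappa\geq4$, one subset achieves $1/\kappa$, whereas any constant-factor improvement needs $2^{\Omega(n)}$ subsets.
With no bound on the spread, the best ratio that polynomial-size lists can guarantee is $\Theta(1/\sqrt n)$ (Corollary~\ref{cor:general}).

These lower bounds use graphs with very uneven degrees.
Our main technical results concern \emph{regular} instances, in which all vertices have the same weighted degree under $l$.
For them we prove the following worst-case bounds (Corollary~\ref{cor:regular}).
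\begin{itemize}
\item If $\ln\kappa=o(\sqrt{\ln n/\ln\ln n})$, then the best ratio of lists of polynomial, or even quasi-polynomial, size is $(1+o(1))/\kappa$.
Such lists do not improve even the leading constant in the guarantee of~\cite{MT18}.
\item If $2\leq\kappa=n^\alpha\leq n$, then the best ratio of lists of size $n^C$, for any constant $C\geq3$, lies between
\[
\Omega\bigl(\kappa^{-1+\alpha/12}\bigr)\quad\text{and}\quad O\bigl(\kappa^{-1+O(\alpha\ln(2/\alpha))}\bigr).
\]
The first bound is attained in polynomial time, and it is $\omega(1/\kappa)$ when $\ln\kappa=\omega(\sqrt{\ln n})$.
\item For each sufficiently large fixed $\kappa$ and all large $n$, the list size needed for ratio $2/\kappa$ lies between $\exp(n^{\Omega(1/\ln^2\kappa)})$ and $\exp(n^{O(\ln\ln\kappa/\ln\kappa)})$.
\end{itemize}

The hard regular instance is a distance graph on the hypercube, with the interval $[1,\kappa]$ on every edge.
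The adversary raises the weights inside the set where a random polynomial is large.
The degree of the polynomial is low enough that this set is dense.
It is also high enough that any fixed candidate is very unlikely to benefit from the raised weights.

\subsection{Related Work}\label{subsec:related}
The closest work is that of Miyauchi and Takeda~\cite{MT18}.
Besides the results above, they showed that an edge-weight sampling oracle makes ratio $1-\epsilon$ attainable.
Kuroki et al.~\cite{Kuroki+20} studied a model in which noisy sums of edge weights are observed.
See~\cite{Lanciano+23} for other models of uncertainty.
We know of no earlier bounds for lists in the robust densest subgraph problem.

The idea of preparing several solutions is well established in robust optimization, under the names finite adaptability~\cite{BC10}, $K$-adaptability~\cite{HKW15}, and min--max--min optimization~\cite{BK17}.
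These works optimize the worst-case value, whereas we compare with the optimum of each scenario.
In this respect our lists are portfolios in the sense of Gupta, Moondra, and Singh~\cite{GMS23}, who studied the trade-off between size and approximation for fairness objectives.

Several of our tools come from graph partitioning.
Our polynomial-time algorithm takes level sets of diffusion vectors, as do the local algorithms of Andersen~\cite{Andersen10} and Kapralov et al.~\cite{Kapralov+26} for bipartite density.
Like theirs, our analysis uses the fact that diffusion in the whole graph dominates diffusion inside the target.
In our setting the diffusion has to be run without knowing the weights by which the output is judged.
Our subexponential lists adapt subspace enumeration and the passage to a subgraph with few large eigenvalues, from Kolla~\cite{Kolla11} and Arora, Barak, and Steurer~\cite{ABS15}.
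Lemma~\ref{lem:rank} is an argument of the spectral-profile type~\cite{GMT06}.
The regular lower bound combines small-set expansion of the hypercube~\cite{ODonnell14} with the Gaussian polynomial known as the $p$-spin model~\cite{Derrida81}.

\subsection{Paper Organization}
Section~\ref{sec:preliminaries} collects notation and a rounding lemma.
Section~\ref{sec:general} defines the problem and treats general graphs.
Section~\ref{sec:regular} treats regular instances.
Section~\ref{sec:conclusion} states the gaps that remain.

\section{Preliminaries}\label{sec:preliminaries}
All graphs are simple and have at least one edge.
We denote by $S^*_l$ a densest subgraph under $l$.
If the spread is at most $\kappa$, then every $w\in W$ satisfies
\begin{equation}\label{eq:basic}
f_w(S^*_l)\geq\rho(l)\geq\rho(w)/\kappa.
\end{equation}
This is the guarantee of~\cite{MT18}.

We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm, and $\chi_v$ for the unit vector of a vertex $v$.
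Inequalities between vectors or matrices are entrywise, and $\sum_{u,v}$ ranges over ordered pairs.
For a symmetric nonnegative matrix $M$, let $M[U]$ be its principal submatrix on $U$ and let $\lambda(M)$ be its largest eigenvalue.
By the Perron--Frobenius theorem, $\lambda(M)$ equals the operator norm, is monotone in the entries, and has a nonnegative unit eigenvector, called a \emph{Perron vector}.

A \emph{level set} of a vector $y\geq0$ is a nonempty set $\{v\mid y_v\geq\theta\}$ with $\theta>0$.
There are at most $n$ of them.
The next lemma is standard: part (a) is Charikar's rounding~\cite{Charikar00}, and part (b) is a Cheeger-type consequence.

\begin{lemma}\label{lem:round}
Let $B$ be a symmetric nonnegative matrix with row sums at most one, and put $b(S)=\sum_{u,v\in S}B(u,v)/|S|$.
Let $y\geq0$ be nonzero.
\begin{itemize}
\item[(a)] Some level set $S$ of $y$ has $b(S)\geq\sum_{u,v}B(u,v)\min\{y_u,y_v\}/\|y\|_1$.
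\item[(b)] Some level set $S$ of $y$ has $b(S)\geq\frac12\bigl(y^\top By/\|y\|^2\bigr)^2$.
\end{itemize}
\end{lemma}
\begin{proof}
Let $S_\theta=\{v\mid y_v\geq\theta\}$.
Over $\theta>0$, the integral of $|S_\theta|$ is $\|y\|_1$, and that of $\sum_{u,v\in S_\theta}B(u,v)$ is $\sum_{u,v}B(u,v)\min\{y_u,y_v\}$.
This proves (a).
The Cauchy--Schwarz inequality gives
\[
(y^\top By)^2\leq\Bigl(\sum_{u,v}B(u,v)\min\{y_u^2,y_v^2\}\Bigr)\Bigl(\sum_{u,v}B(u,v)\max\{y_u^2,y_v^2\}\Bigr),
\]
and the last factor is at most $2\|y\|^2$.
Applying (a) to $(y_v^2)_v$ proves (b).
\end{proof}

\section{Robust Densest Subgraph Problem with a List}\label{sec:general}
This section introduces the problem and bounds the required list size on general graphs.

\subsection{Problem Definition}

\begin{problem}[Robust densest subgraph problem with a list]\label{prob:list}
The input is a graph $G=(V,E)$, an edge-weight space $W$, and a number $K\geq1$.
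The goal is a family $\cL$ of at most $K$ nonempty subsets of $V$ with the largest possible robust ratio
\[
\inf_{w\in W\setminus\{0\}}\ \max_{S\in\cL}\frac{f_w(S)}{\rho(w)}.
\]
\end{problem}

The case $K=1$ is the problem of~\cite{MT18}.
Let $K^*(n,\kappa,z)$ be the least $K$ such that every $n$-vertex instance of spread at most $\kappa$ has a list of at most $K$ subsets with robust ratio at least $1/z$.
By~\eqref{eq:basic}, we have $K^*(n,\kappa,\kappa)=1$.
Our first negative result concerns smaller $z$.

\begin{theorem}\label{thm:general_negative}
Let $n\geq2$, $0<\epsilon\leq1/2$, and $2\leq z\leq(1-\epsilon)\kappa$. Then
\[
\ln K^*(n,\kappa,z)\geq\frac{\epsilon^3}{32000}\cdot\frac{n}{z^2}\min\Bigl\{\ln z,\frac{\kappa}{z}\Bigr\}-\ln3.
\]
\end{theorem}

The proof uses an elementary tail bound.

\begin{lemma}\label{lem:tail}
Let $Z'$ be a uniformly random subset of size $p|Z|$ of a finite set $Z$, and fix $S\subseteq Z$.
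For $j_0>0$ and $\phi\geq\e p>0$,
\[
\Pr\bigl[|S\cap Z'|\geq\max\{j_0,\phi|S|\}\bigr]\leq(\e p/\phi)^{j_0}.
\]
\end{lemma}
\begin{proof}
With $j=\lceil\max\{j_0,\phi|S|\}\rceil$, the probability is at most $\binom{|S|}{j}p^j\leq(\e p|S|/j)^j\leq(\e p/\phi)^{j_0}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general_negative}]
Set
\[
a=\Bigl\lfloor\frac{\epsilon^2n}{200z}\Bigr\rfloor,\qquad
q=\Bigl\lfloor\min\Bigl\{\frac{(1-\epsilon)\kappa}{z},z\Bigr\}\Bigr\rfloor\geq1,\qquad
\xi=\frac{\epsilon}{2z},\qquad h=\xi a.
\]
If $a=0$, the claimed bound is negative, so assume $a\geq1$.
Let $G$ be the complete bipartite graph with sides $X$ and $Y$, where $|X|=qa$ and $|Y|=n-qa\geq n/2$.
Let $W=[1,\kappa]^E$.
Choose uniformly random subsets $X'\subseteq X$ of size $a$ and $Y'\subseteq Y$ of size $\lceil4a/\epsilon\rceil\leq\epsilon n/(40z)$.
Then $|X'|/|X|=1/q$ and $|Y'|/|Y|\leq\xi/10$.
Give weight $\kappa$ to the edges between $X'$ and $Y'$, and weight $1$ to the others.
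The set $X'\cup Y'$ shows that $\rho(w)\geq(1-\epsilon/4)\kappa a$.

Fix a nonempty set $S$, and let $s_1,s_2,x,y$ be the sizes of its intersections with $X,Y,X',Y'$, respectively.
Then
\[
f_w(S)\leq\frac{s_1s_2+\kappa xy}{s_1+s_2}\leq\frac{(1-\epsilon)\kappa a}{z}+\frac{\kappa xy}{s_1+s_2}.
\]
If $xy<h(s_1+s_2)$, this is less than $(1-\epsilon/2)\kappa a/z<\rho(w)/z$.

Suppose instead that $xy\geq h(s_1+s_2)$.
Since $x\leq s_1$ and $x\leq a$, we have $y\geq h$ and $y\geq\xi s_2$.
One of the following must hold:
\[
\text{(i) }y\geq\max\{h,s_2/\sqrt z\},\qquad
\text{(ii) }x\geq\max\{h\sqrt z,10s_1/q\},\qquad
\text{(iii) }y\geq\max\{hq/10,\xi s_2\}.
\]
Indeed, if (i) fails, then $y<s_2/\sqrt z$, so $x\geq hs_2/y>h\sqrt z$.
If (ii) also fails, then $x<10s_1/q$, so $y\geq hs_1/x>hq/10$.

By Lemma~\ref{lem:tail}, these events have probabilities at most $z^{-h/2}$, $\e^{-h\sqrt z}$, and $\e^{-hq/10}$.
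Therefore
\[
\Pr[f_w(S)\geq\rho(w)/z]\leq3\exp(-h\min\{\ln z,q\}/10).
\]
A list with robust ratio at least $1/z$ must succeed for every outcome, so its size is at least the reciprocal of this bound.
The theorem follows from $h\geq\epsilon^3n/(800z^2)$ and $q\geq\frac14\min\{\ln z,\kappa/z\}$.
\end{proof}

\subsection{Algorithm and Analysis}
Over most of its range, Theorem~\ref{thm:general_negative} is matched by a list that ignores both the edges and the intervals.
It is given in Algorithm~\ref{alg:subsets}.

\begin{algorithm}[t]
\caption{List of small subsets}\label{alg:subsets}
\Input{$V$ with $|V|=n$, and $z\in[2,\sqrt n]$}
\Output{A list $\cL$}
$s\leftarrow\lceil n/z^2\rceil+1$\;
\Return $\{V\}\cup\{S\subseteq V\mid1\leq|S|\leq s\}$\;
\end{algorithm}

\begin{theorem}\label{thm:general_positive}
For $2\leq z\leq\sqrt n$ and any edge-weight space, Algorithm~\ref{alg:subsets} returns a list of at most $(\e z^2)^{3n/z^2}$ subsets with robust ratio at least $1/z$.
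\end{theorem}
\begin{proof}
The list has at most $(\e n/s)^s$ members, and $n/z^2\leq s\leq3n/z^2$.
Fix $w$ and a densest subgraph $T$.
If $|T|\geq n/z$, then $f_w(V)\geq\rho(w)/z$.
If $|T|\leq s$, then $T$ is in the list.
Otherwise, a random $s$-element subset of $T$ has expected density $\rho(w)(s-1)/(|T|-1)\geq\rho(w)/z$.
\end{proof}

\begin{corollary}\label{cor:general}
The following hold as $n\to\infty$.
\begin{itemize}
\item[(a)] If $\kappa\geq8$ and $2\leq z\leq\min\{\kappa/\ln\kappa,\sqrt n\}$, then $\ln K^*(n,\kappa,z)=\Theta(n\ln z/z^2)$.
\item[(b)] For fixed $\kappa\geq4$ and $\epsilon\in(0,1/2]$, we have $K^*(n,\kappa,(1-\epsilon)\kappa)=2^{\Omega(n)}$.
\item[(c)] For fixed $C\geq2$ and unrestricted intervals, the best worst-case robust ratio of lists of size $n^C$ is $\Theta(1/\sqrt n)$.
\end{itemize}
\end{corollary}
\begin{proof}
In (a), we have $z\leq\kappa/2$, $\kappa/z\geq\ln z$, and $n\ln z/z^2\geq\frac12\ln n$.
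Apply Theorem~\ref{thm:general_negative} with $\epsilon=1/2$ and Theorem~\ref{thm:general_positive}.
Part (b) is immediate from Theorem~\ref{thm:general_negative}.
For (c), Algorithm~\ref{alg:subsets} with $z=\sqrt n$ lists at most $n^2$ subsets.
Conversely, Theorem~\ref{thm:general_negative} gives $K^*(n,n,c\sqrt n)>n^C$ for a small constant $c=c(C)>0$.
\end{proof}

\section{Lists on Regular Instances}\label{sec:regular}
We now show that the barrier $1/\kappa$ survives on regular graphs, and we determine roughly when lists overcome it.
In this section, $n$ is an upper bound on the number of vertices.

\subsection{Problem Definition}
Let $\Delta$ be the maximum weighted degree under $l$.
We always have $\Delta\geq2\rho(l)$.
Call an instance \emph{$\tau$-balanced} if $\Delta\leq2\tau\rho(l)$.
Regular instances are $1$-balanced.
We study Problem~\ref{prob:list} on such instances.
The positive results hold for every $\tau$, and the negative result already holds for regular graphs with identical intervals.

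\begin{theorem}\label{thm:regular_negative}
There is an absolute constant $C_0$ with the following property.
Let $n\geq2$, $\kappa\geq1$, $K\geq1$, and $0<\epsilon\leq1/3$, and put
\[
L=\ln\frac{\kappa}{\epsilon},\qquad x=\frac{L^2}{\ln n}\,\ln\Bigl(2+\frac{\ln K}{L}\Bigr).
\]
There is a regular graph on at most $n$ vertices such that, for $W=[1,\kappa]^E$, every list of at most $K$ subsets has robust ratio at most
\[
\frac{1+3\epsilon}{\kappa}\exp\bigl(C_0(\sqrt x+x)\bigr).
\]
\end{theorem}

We begin with the construction. Note that $L>1$, and set
\begin{gather*}
N=\lfloor\log_2n\rfloor,\qquad D=\lceil160L\rceil,\qquad k=9+\Bigl\lceil\frac{\ln K}{L}\Bigr\rceil,\qquad d=\lceil\log_2k\rceil,\\
t=4\sqrt L,\qquad x_0=\frac{t^2dD}{N},\qquad\eta=\exp(-4\sqrt{x_0}-4x_0).
\end{gather*}
Since $x_0=O(x)$, it suffices to prove the bound $(1+3\epsilon)/(\eta\kappa)$.
This bound is trivial if $\eta\leq1/\kappa$.
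We may therefore assume $\eta>1/\kappa$, which gives $4x_0<L$ and hence
\begin{equation}\label{eq:room}
N>64dD,\qquad\epsilon\eta>\e^{-L}.
\end{equation}

Let $V=\{-1,1\}^N$, and join two vertices if they differ in exactly $D$ coordinates.
This graph is regular of degree $\Delta=\binom ND$.
With independent standard normal coefficients $g_{i_1,\dots,i_d}$, define
\[
g(v)=N^{-d/2}\sum_{i_1,\dots,i_d=1}^Ng_{i_1,\dots,i_d}\,v_{i_1}\cdots v_{i_d},\qquad T=\{v\in V\mid g(v)\geq t\}.
\]
The values of $g$ are jointly Gaussian with mean zero, and $\Ex[g(u)g(v)]=(\langle u,v\rangle/N)^d$.

We need the small-set expansion theorem for the hypercube.

\begin{fact}[{\cite[Section~9.5]{ODonnell14}}]\label{fact:sse}
Let $S\subseteq\{-1,1\}^N$ be nonempty and let $0\leq p\leq1/2$.
Choose $u\in S$ uniformly, and obtain $v$ by flipping each coordinate of $u$ independently with probability $p$.
Then $\Pr[v\in S]\leq(|S|/2^N)^{p/(1-p)}$.
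\end{fact}

The first lemma says that a fixed candidate almost never captures many edges of $T$, relative to its own size.

\begin{lemma}\label{lem:candidate}
For every fixed nonempty $S\subseteq V$,
\[
\Pr\Bigl[\frac{|E(S\cap T)|}{|S|}>\e^{-L}\frac\Delta2\Bigr]\leq2\e^{-2kL}.
\]
\end{lemma}
\begin{proof}
Suppose first that $|S|\leq\e^{-N/16}2^N$.
Fact~\ref{fact:sse} with $p=D/N$ gives $\Pr[v\in S]\leq\e^{-D/16}$.
The number of flips is binomial with mean and mode $D$.
By Markov's inequality it lies in $\{0,\dots,2D-1\}$ with probability at least $1/2$, so it equals $D$ with probability at least $1/(4D)$.
Given exactly $D$ flips, $v$ is a uniformly random neighbor of $u$. Hence
\[
\frac{2|E(S)|}{\Delta|S|}\leq4D\e^{-D/16}\leq\e^{-D/80}\leq\e^{-L},
\]
where we used $4D\leq\e^{D/20}$ for $D\geq160$.
In this case the event of the lemma never occurs.

Now suppose that $|S|>\e^{-N/16}2^N$, and let $Z=|S\cap T|/|S|$.
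As $|E(S\cap T)|/|S|\leq Z\Delta/2$, it suffices to bound $\Pr[Z>\e^{-L}]$.
Draw $u_1,\dots,u_{2k}$ independently and uniformly from $S$, independently of $g$. Then
\[
\Ex[Z^{2k}]=\Pr[g(u_j)\geq t\text{ for all }j].
\]
Call an index $j$ \emph{close} if $|\langle u_i,u_j\rangle|>N/2$ for some $i<j$.
For fixed $u$, Hoeffding's inequality shows that at most a $2\e^{-N/8}$ fraction of all $v\in V$ satisfy $|\langle u,v\rangle|>N/2$.
Thus, conditioned on any $u_1,\dots,u_{j-1}$, the index $j$ is close with probability at most
\[
4k\e^{-N/16}\leq4\cdot2^d\e^{-640dL}\leq\e^{-4L}/4,
\]
by~\eqref{eq:room}.
The probability that at least $k$ indices are close is therefore at most $\binom{2k}{k}(\e^{-4L}/4)^k\leq\e^{-4kL}$.

Condition on a sample with fewer than $k$ close indices, and select $k$ indices that are not close.
The corresponding values of $g$ have pairwise covariances at most $2^{-d}\leq1/k$ in absolute value.
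Their sum is a centered Gaussian of variance at most $2k$, so it reaches $kt$ with probability at most $\e^{-kt^2/4}=\e^{-4kL}$.
We conclude that $\Ex[Z^{2k}]\leq2\e^{-4kL}$, and Markov's inequality finishes the proof.
\end{proof}

The second lemma says that $T$ itself is dense with a much larger probability.

\begin{lemma}\label{lem:planted}
With probability greater than $\e^{-17L}$, the set $T$ is nonempty and $|E(T)|/|T|\geq(1-\epsilon)\eta\Delta/2$.
\end{lemma}
\begin{proof}
Let $\varphi$ and $\Psi$ be the standard normal density and upper tail probability.
For $s\geq1$, the Mills-ratio bound gives $\Psi(s)\geq s\varphi(s)/(1+s^2)\geq\varphi(s)/(2s)$.
Since $t\geq4$, it follows that $\Psi(t)\geq\e^{-t^2}=\e^{-16L}$.
It also follows that $-(\ln\Psi)'(s)\leq2s$, so
\begin{equation}\label{eq:mills}
\Psi(t')\geq\Psi(t)\exp\bigl(-(t'^2-t^2)\bigr)\qquad\text{for all }t'\geq t.
\end{equation}

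Fix an edge $\{u,v\}$, and write the correlation $(1-2D/N)^d$ of $g(u)$ and $g(v)$ as $1-2\sigma^2$ with $\sigma\geq0$.
Bernoulli's inequality gives $\sigma^2\leq dD/N\leq1/2$, and so $\sigma^2t^2\leq x_0$.
The pair $(g(u),g(v))$ is distributed as $\sqrt{1-\sigma^2}\,Z_1\pm\sigma Z_2$ for independent standard normals $Z_1,Z_2$.
Thus $\Pr[u,v\in T]=\Ex[\Psi(t')]$, where $t'=(t+\sigma|Z_2|)/\sqrt{1-\sigma^2}$. Moreover,
\[
\Ex[t'^2-t^2]\leq\frac{\sigma^2t^2+2\sigma t+\sigma^2}{1-\sigma^2}\leq4\sqrt{x_0}+4x_0.
\]
By~\eqref{eq:mills} and Jensen's inequality, $\Pr[u,v\in T]\geq\eta\Psi(t)$.

Consider the random variable
\[
Q=2^{-N}\Bigl(\frac{2|E(T)|}{\Delta}-(1-\epsilon)\eta|T|\Bigr).
\]
Since $Q\leq1$, we have $\Pr[Q>0]\geq\Ex[Q]\geq\epsilon\eta\Psi(t)>\e^{-17L}$ by~\eqref{eq:room}.
When $Q>0$, the set $T$ has both required properties.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:regular_negative}]
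Let $\cL$ be a list of at most $K$ subsets.
The event of Lemma~\ref{lem:candidate} occurs for some $S\in\cL$ with probability at most $2K\e^{-2kL}\leq2\e^{-18L}<\e^{-17L}$.
Hence there is an outcome $T$ that satisfies Lemma~\ref{lem:planted} and for which none of these events occurs.

Let $w_e=\kappa$ on $E(T)$ and $w_e=1$ elsewhere.
Then $\rho(w)\geq(1-\epsilon)\eta\kappa\Delta/2$, while every $S\in\cL$ has
\[
f_w(S)\leq\frac\Delta2+\kappa\e^{-L}\frac\Delta2=(1+\epsilon)\frac\Delta2.
\]
As $(1+\epsilon)/(1-\epsilon)\leq1+3\epsilon$, the robust ratio of $\cL$ is at most $(1+3\epsilon)/(\eta\kappa)$.
\end{proof}

\subsection{Algorithm and Analysis}\label{subsec:diffusion}
For polynomial $K$, the exponent in Theorem~\ref{thm:regular_negative} is governed by $\ln^2\kappa/\ln n$.
We show that an improvement on this scale can be achieved.
Let $A$ be the symmetric matrix with $A(u,v)=l_{\{u,v\}}/\Delta$ on edges and zero elsewhere.
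Its row sums are at most one.
Algorithm~\ref{alg:diffusion} runs a short diffusion with $A$ from every vertex and keeps all level sets.

\begin{algorithm}[t]
\caption{List of diffusion level sets}\label{alg:diffusion}
\Input{$G=(V,E)$ with $W$ of spread at most $\kappa$, where $2\leq\kappa\leq n$}
\Output{A list $\cL$}
$J\leftarrow\lceil4\ln n/\ln\kappa\rceil$, \ $\cL\leftarrow\{S^*_l\}$\;
\For{each $v\in V$ and $j=0,\dots,J-1$}{
Add all level sets of $(A^j+A^{j+1})\chi_v$ to $\cL$\;
}
\Return $\cL$\;
\end{algorithm}

\begin{theorem}\label{thm:diffusion}
Let $2\leq\kappa\leq n$ and $\alpha=\ln\kappa/\ln n$.
On a $\tau$-balanced instance of spread at most $\kappa$, Algorithm~\ref{alg:diffusion} runs in polynomial time and returns $O(n^2\ln n)$ subsets with robust ratio at least $\kappa^{-1+\alpha/12}/(6\tau)$.
\end{theorem}

The following notation is used in this subsection and the next.
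For $w\in W$, let $B(u,v)=w_{\{u,v\}}/(\kappa\Delta)$ on edges and zero elsewhere, so that $B\leq A$.
The function $b$ of Lemma~\ref{lem:round} is then $b(S)=2f_w(S)/(\kappa\Delta)$.
Put $b^*=\max_Sb(S)\in(0,1]$.
We have $f_w(S)/\rho(w)=b(S)/b^*$, and $\rho(l)\geq\Delta/(2\tau)$ gives
\begin{equation}\label{eq:base}
\frac{f_w(S^*_l)}{\rho(w)}\geq\frac{1}{\tau\kappa b^*}.
\end{equation}
So $S^*_l$ performs well when $b^*$ is small. The next lemma handles large $b^*$.

\begin{lemma}\label{lem:diffusion}
For every $w\in W$, some subset $S$ listed by Algorithm~\ref{alg:diffusion} satisfies $b(S)/b^*\geq(b^*/2)^{J+1}n^{-1/J}/6$.
\end{lemma}
\begin{proof}
Let $\zeta=b^*/2$, and let $T$ be a densest subgraph under $w$.
Every row sum of $B[T]$ is at least $\zeta$, since otherwise deleting that vertex would increase the density.
Divide each row of $B[T]$ by its sum to obtain a stochastic matrix $P$.
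Then $\zeta P\leq B[T]\leq A[T]$.
In particular, the column sums of $P$ are at most $1/\zeta$.

Fix $v_0\in T$, and let $v_0,v_1,\dots$ be the Markov chain with transition matrix $P$.
Let $p_j$ be the distribution of $v_j$, extended by zero outside $T$.
We have $A^j\chi_{v_0}\geq\zeta^jp_j$.
Define $R_j=p_{j+1}(v_{j+1})/p_j(v_j)$.
The entropy of $v_J$ is at most $\ln n$, so
\[
\sum_{j=0}^{J-1}\Ex[\ln R_j]=\Ex[\ln p_J(v_J)]\geq-\ln n.
\]
Choose $j<J$ with $\Ex[\ln R_j]\geq-(\ln n)/J$.
The bound on column sums gives $\Ex[R_j]\leq\sum_{u,v\in T}P(u,v)p_{j+1}(v)\leq1/\zeta$.
Using $\min\{1,R\}\geq R/(1+R)$, Jensen's inequality twice, and $\zeta\leq1/2$, we obtain
\[
\Ex[\min\{1,R_j\}]\geq\exp\bigl(\Ex[\ln R_j]-\Ex[\ln(1+R_j)]\bigr)\geq\frac{n^{-1/J}}{1+1/\zeta}\geq\frac{2\zeta}{3}n^{-1/J}.
\]

The vector $y=(A^j+A^{j+1})\chi_{v_0}$ has $\|y\|_1\leq2$, and
\begin{align*}
\sum_{u,v}B(u,v)\min\{y_u,y_v\}
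&\geq\zeta^{j+2}\sum_{u,v\in T}P(u,v)\min\{p_j(u),p_{j+1}(v)\}\\
&=\zeta^{j+2}\,\Ex[\min\{1,R_j\}]\geq\frac23\zeta^{J+2}n^{-1/J}.
\end{align*}
By Lemma~\ref{lem:round}(a), some level set of $y$ has $b(S)\geq\zeta^{J+2}n^{-1/J}/3$.
Dividing by $b^*=2\zeta$ proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:diffusion}]
Since $J=O(\ln n)$, the running time is polynomial and the list has at most $Jn^2+1=O(n^2\ln n)$ members.
Fix $w\in W$.
If $b^*/2\leq\kappa^{-\alpha/12}$, the bound follows from~\eqref{eq:base}.
Otherwise, we use $J+1\leq6/\alpha$ and $n^{-1/J}\geq\kappa^{-1/4}$ in Lemma~\ref{lem:diffusion}.
This gives a subset with ratio at least $\kappa^{-3/4}/6\geq\kappa^{-1+\alpha/12}/(6\tau)$.
\end{proof}

\subsection{Lists of Subexponential Size}
For constant $\kappa$, Theorem~\ref{thm:regular_negative} rules out lists of size $\exp(n^c)$ for a small constant $c$ depending on $\kappa$ and on the desired improvement.
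The next theorem shows that $c$ must tend to zero as $\kappa$ grows.
In particular, Corollary~\ref{cor:general}(b) fails on regular instances for large $\kappa$.
This is an existence result, and we make no claim about the time needed to construct the list.

\begin{theorem}\label{thm:subexp}
Fix $\kappa\geq1$ and $\beta\in(0,1)$, and let $\Gamma=\kappa^{\beta/(1200\ln(4/\beta))}$.
For all sufficiently large $n$, every $\tau$-balanced instance of spread at most $\kappa$ has a list of at most $\exp(n^\beta)$ subsets with robust ratio at least $\Gamma/(2\tau\kappa)$.
\end{theorem}

For $H\subseteq E$, let $A_H$ be the matrix $A$ with all entries outside $H$ set to zero.
We think of $H$ as the unknown set of heavy edges.
The first lemma finds one edge set $F$ such that every part of $F$ is useful against many choices of $H$.

\begin{lemma}\label{lem:common}
Let $\mu>0$, and let $\cH$ be a nonempty family of edge sets with $\lambda(A_H)\geq\mu$ for all $H\in\cH$.
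There is $F\subseteq E$ with $\lambda(A_F)\geq\mu/4$ such that, for every nonempty $U\subseteq V$, at least a $\mu/(8n)$ fraction of the sets $H\in\cH$ satisfy
\begin{equation}\label{eq:retain}
\lambda(A_{F\cap H}[U])\geq\frac\mu8\,\lambda(A_F[U]).
\end{equation}
\end{lemma}
\begin{proof}
Choose $H\in\cH$ uniformly, and let $x$ be a Perron vector of $A_H$.
Put $p_v=\Ex[x_v^2]+1/n$, so that $\sum_vp_v\leq2$.
Define
\[
c_{uv}=\frac{\Ex[\mathbf 1_{\{u,v\}\in H}\,x_ux_v]}{\sqrt{p_up_v}},\qquad F=\{\{u,v\}\in E\mid c_{uv}\geq\mu/4\}.
\]
By the Cauchy--Schwarz inequality, $c_{uv}\leq1$.
Splitting the following sum according to membership in $F$, and using $\lambda(A)\leq1$, we get
\[
\mu\leq\Ex[x^\top A_Hx]=\sum_{u,v}A(u,v)c_{uv}\sqrt{p_up_v}\leq2\lambda(A_F)+\mu/2.
\]
Hence $\lambda(A_F)\geq\mu/4$.

Fix $U$ and let $\Lambda=\lambda(A_F[U])$. We may assume $\Lambda>0$.
Take a Perron vector $\phi$ of $A_F[U]$, and put $\psi_v=\phi_vx_v/\sqrt{p_v}$ for $v\in U$.
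Then $\Ex[\|\psi\|^2]\leq1$, and $\|\psi\|^2\leq n$ always.
If $\pi$ is the probability of~\eqref{eq:retain}, then
\[
\frac\mu4\Lambda\leq\sum_{u,v\in U}A_F(u,v)c_{uv}\phi_u\phi_v=\Ex\bigl[\psi^\top A_{F\cap H}[U]\psi\bigr]\leq\frac\mu8\Lambda+\pi n\Lambda.
\]
Thus $\pi\geq\mu/(8n)$.
\end{proof}

The second lemma will let us choose $U$ so that $A_F[U]$ has few large eigenvalues.

\begin{lemma}\label{lem:rank}
Let $0<\gamma\leq1/4$, and let $M$ be a symmetric nonnegative matrix of order $s\leq n$.
Suppose that $\lambda(M)=1$ and $\lambda(M[I])\leq(|I|/s)^\gamma$ for every nonempty index set $I$.
Then, for every integer $j\geq0$,
\[
\|M^j\|_F^2\leq\max\bigl\{(6/\gamma)^8,\ n^{\exp(-\gamma j/2)}\bigr\}.
\]
\end{lemma}
\begin{proof}
The sequence $a_j=\|M^j\|_F$ is nonincreasing, and $a_0\leq\sqrt n$.
It is therefore enough to show that $a_{j+1}\leq a^{1-\gamma/2}$ whenever $a:=a_j\geq(6/\gamma)^4$.

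For an index $v$, put $x=M^j\chi_v$ and $x'=Mx$.
Let $I$ and $I'$ index the $\lfloor s/(2a)\rfloor$ largest entries of $x$ and of $x'$, respectively.
Each entry of $x$ outside $I$ is at most $2a\|x\|_1/s$, so this part of $x$ has norm at most $\sqrt{2a/s}\,\|x\|_1$.
The same holds for $x'$ and $I'$.
Since $|I\cup I'|\leq s/a$, the $I'\times I$ block of $M$ has operator norm at most $a^{-\gamma}$.
Splitting $x'$ according to $I'$ and then $x$ according to $I$ gives
\[
\|x'\|\leq a^{-\gamma}\|x\|+\sqrt{2a/s}\,\bigl(\|x\|_1+\|x'\|_1\bigr).
\]
For every $i\geq0$, symmetry and nonnegativity give $\sum_v\|M^i\chi_v\|_1^2=\|M^i\mathbf 1\|^2\leq s$.
Taking the Euclidean norm over $v$ thus yields $a_{j+1}\leq a^{1-\gamma}+3\sqrt a$.
Finally,
\[
a^{1-\gamma/2}-a^{1-\gamma}=a^{1-\gamma}(a^{\gamma/2}-1)\geq a^{3/4}\gamma/2\geq3\sqrt a.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:subexp}]
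If $\Gamma<2$, the list $\{S^*_l\}$ suffices by~\eqref{eq:basic}.
Assume $\Gamma\geq2$, and set
\[
\mu=\frac1{2\Gamma},\qquad\zeta=\frac\mu8,\qquad\delta=\frac{\zeta^3}{8}=2^{-15}\Gamma^{-3}\geq\Gamma^{-18},\qquad\gamma=\frac{\ln\kappa}{8\ln n}.
\]
For large $n$ we have $\gamma\leq1/4$.
Implicit constants in this proof may depend on $\kappa$ and $\beta$.
We build a set $\mathcal Y$ of nonnegative vectors of norm at most one such that every $H\subseteq E$ with $\lambda(A_H)\geq\mu$ is \emph{covered}, meaning that
\begin{equation}\label{eq:cover}
y^\top A_Hy\geq2^{-12}\mu^4\kappa^{-1/8}\quad\text{for some }y\in\mathcal Y.
\end{equation}

\emph{One round of the construction.}
Let $\cH$ be the family of such sets $H$ that are not yet covered, and take $F$ from Lemma~\ref{lem:common}.
Choose a nonempty $U\subseteq V$ maximizing $\lambda(A_F[U])\,|U|^{-\gamma}$, and put $\Lambda=\lambda(A_F[U])$.
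Comparison with $V$ gives $\Lambda\geq\mu n^{-\gamma}/4=\mu\kappa^{-1/8}/4$.
By the choice of $U$, the matrix $M=A_F[U]/\Lambda$ satisfies the hypothesis of Lemma~\ref{lem:rank}.
For $j=\lceil(2/\gamma)\ln(4/\beta)\rceil$ and large $n$, we obtain $\|M^j\|_F^2\leq n^{\beta/4}$.

Let $\mathcal E$ be the span of the eigenvectors of $M$ whose eigenvalues have absolute value at least $\delta$. Then
\[
\dim\mathcal E\leq n^{\beta/4}\delta^{-2j}\leq n^{\beta/4}\Gamma^{36j}\leq\Gamma^{36}n^{\beta/4+576\beta/1200}=O(n^{3\beta/4}).
\]
The unit ball of $\mathcal E$ contains a $\delta$-net of at most $(3/\delta)^{\dim\mathcal E}$ points.
Add the entrywise absolute value of each net point to $\mathcal Y$, extended by zero outside $U$.

\emph{Progress in one round.}
Let $H\in\cH$ satisfy~\eqref{eq:retain}, and put $M'=A_{F\cap H}[U]/\Lambda$.
Then $M'\leq M$ and $\lambda(M')\geq\zeta$.
Take a Perron vector $\psi$ of $M'$, and let $y_0=M\psi$.
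We have $\|y_0\|\leq1$ and $y_0\geq M'\psi\geq\zeta\psi$, so $y_0^\top M'y_0\geq\zeta^3$.
The component of $M\psi$ orthogonal to $\mathcal E$ has norm at most $\delta$, so some net point is within $2\delta$ of $y_0$.
Because $y_0\geq0$, the absolute value $y$ of that point is also within $2\delta$ of $y_0$.
Hence $y^\top M'y\geq\zeta^3-4\delta=\zeta^3/2$.
It follows that $y^\top A_Hy\geq\Lambda\zeta^3/2$, which implies~\eqref{eq:cover}.

Each round therefore covers at least a $\mu/(8n)$ fraction of $\cH$.
Initially $|\cH|\leq2^{n^2}$, so $O(n^3)$ rounds suffice.
Let $\cL$ consist of $S^*_l$ and all level sets of the vectors in $\mathcal Y$.
Then $|\cL|\leq\exp(O(n^{3\beta/4}))\leq\exp(n^\beta)$ for large $n$.

\emph{The robust ratio.}
Fix $w\in W$.
If $b^*\leq1/\Gamma$, the claim follows from~\eqref{eq:base}.
Otherwise $\lambda(B)\geq b^*>2\mu$.
Let $H=\{\{u,v\}\in E\mid B(u,v)\geq\mu A(u,v)\}$.
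Then $\mu A_H\leq B\leq A_H+\mu A$, and in particular $\lambda(A_H)\geq\mu$.
By~\eqref{eq:cover}, some $y\in\mathcal Y$ has $y^\top By\geq2^{-12}\mu^5\kappa^{-1/8}$.
Lemma~\ref{lem:round}(b) gives $S\in\cL$ with
\[
\frac{b(S)}{b^*}\geq b(S)\geq2^{-35}\Gamma^{-10}\kappa^{-1/4}\geq\Gamma^{-45}\kappa^{-1/4}\geq\frac\Gamma\kappa,
\]
where we used $2\leq\Gamma\leq\kappa^{1/1200}$.
\end{proof}

To summarize, let $R(n,\kappa,K)$ be the infimum, over regular instances with at most $n$ vertices and spread at most $\kappa$, of the best robust ratio of a list of at most $K$ subsets.

\begin{corollary}\label{cor:regular}
The following hold as $n\to\infty$.
\begin{itemize}
\item[(a)] If $\ln\kappa=o(\sqrt{\ln n/\ln\ln n})$ and $1\leq K\leq\exp((\ln n)^{O(1)})$, then $R(n,\kappa,K)=(1+o(1))/\kappa$.
\item[(b)] For each fixed $C\geq3$ there is $C'$ such that, for $2\leq\kappa\leq n$ and $\alpha=\ln\kappa/\ln n$,
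\[
\tfrac16\kappa^{-1+\alpha/12}\leq R(n,\kappa,n^C)\leq C'\kappa^{-1+C'\alpha\ln(2/\alpha)}.
\]
If moreover $\ln\kappa=\omega(\sqrt{\ln n})$, then $R(n,\kappa,n^C)=\omega(1/\kappa)$.
\item[(c)] There are absolute constants $c_1,c_2>0$ such that, for every sufficiently large fixed $\kappa$, the least $K$ with $R(n,\kappa,K)\geq2/\kappa$ lies between $\exp(n^{c_1/\ln^2\kappa})$ and $\exp(n^{c_2\ln\ln\kappa/\ln\kappa})$.
\end{itemize}
\end{corollary}
\begin{proof}
For (a), take $\epsilon=1/\ln n$ in Theorem~\ref{thm:regular_negative}, so that $x=o(1)$.
The matching lower bound is~\eqref{eq:basic}.

For (b), the lower bound is Theorem~\ref{thm:diffusion}, and $\kappa^{\alpha/12}=\exp(\ln^2\kappa/(12\ln n))$.
For the upper bound, take $\epsilon=1/3$ in Theorem~\ref{thm:regular_negative}.
Then $\ln\kappa\leq L\leq3\ln\kappa$, so $x\leq9\alpha\ln(2+C/\alpha)\ln\kappa$.
Now use $\sqrt x\leq1+x$.

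For (c), take $\epsilon=1/10$ and $K=\exp(n^{c_1/\ln^2\kappa})$ in Theorem~\ref{thm:regular_negative}.
Then $x\leq4c_1+o(1)$ for $\kappa\geq10$, so the ratio is below $2/\kappa$ if $c_1$ is small enough.
For the other direction, take $\beta=1700\ln\ln\kappa/\ln\kappa$ in Theorem~\ref{thm:subexp}.
For large $\kappa$ we have $\beta<1$ and $\ln(4/\beta)\leq\ln\ln\kappa$, and hence $\Gamma\geq\e^{17/12}>4$.
\end{proof}

\section{Conclusion}\label{sec:conclusion}
We have shown that the guarantee $1/\kappa$ of Miyauchi and Takeda is hard to improve even with very many candidates.
For fixed $\kappa\geq4$, a constant-factor improvement on general graphs needs exponentially many.
On regular instances, polynomial-size lists begin to help at $\kappa=\exp((\ln n)^{1/2+o(1)})$.

Three gaps remain.
On general graphs, for fixed $\epsilon$, our bounds on $\ln K^*$ differ by a factor of up to $O(\ln z)$ when $\kappa/\ln\kappa<z\leq(1-\epsilon)\kappa$ and $n/z^2$ is large.
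On regular instances, the two bounds in Corollary~\ref{cor:regular}(b) differ by a factor $\ln(2/\alpha)$ in the exponent of the improvement, so the threshold for $\ln\kappa$ is located only up to a factor $\sqrt{\ln\ln n}$.
Finally, Corollary~\ref{cor:regular}(c) does not determine the correct power of $\ln\kappa$.

\end{document}
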